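\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\rn}[1]{\textsf{#1}}
\newcommand{\decs}{\mathsf{decs}}
\newcommand{\tseitin}{\mathsf{Tseitin}}
\newcommand{\istar}{I^{\star}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{On the Correctness of Enumerating\\ Short Projected Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Projected model enumeration without repetition asks for pairwise
  contradicting cubes which cover exactly the projected models of a
  propositional formula. M\"ohle, Sebastiani, and Biere gave a calculus for
  this task based on clause learning, dual model shrinking, and blocking
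  clauses. We give a short proof of its correctness theorem, which only asks
  which projected models each step removes. The theorem needs a correction:
  their proof relies on two particular forms of blocking, whereas the printed
  rule enforces neither and can lose models. We show that the enumerated cubes
  are always sound and pairwise contradicting, and that a finished run covers
  all projected models if and only if no step blocks a remaining projected
  model without recording it. For both forms of blocking this yields the
  full statement of the theorem.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\emph{Propositional model enumeration (All-SAT)} asks for all satisfying
assignments of a formula. In applications such as model
checking~\cite{McMillan02} and predicate abstraction~\cite{LNO06}, only the
variables $X$ of a formula $F(X,Y)$ matter, and one wants a short list of cubes
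whose disjunction is equivalent to $\exists Y\,F$. If the models are to be
counted or weighted, these cubes must in addition contradict each other.

The classical method finds a model, shrinks it, records it, and excludes it by
a \emph{blocking clause}~\cite{McMillan02,MMS05}. Shrinking can be done by
\emph{dual reasoning}, which looks for a part of the model that is inconsistent
with the negated formula~\cite{Monniaux08,MB18}. When the solver is a black box
and exactly the recorded cube is blocked, coverage has a well-known short
proof. Monniaux~\cite{Monniaux08}, for instance, uses the loop invariant that
the recorded and the remaining projected models together make up
$\exists Y\,F$. His cubes may overlap. Disjoint cubes can also be obtained
without blocking clauses, by chronological backtracking~\cite{SSB25}.

M\"ohle, Sebastiani, and Biere~\cite{MSB25} integrate dual shrinking and
blocking into a calculus for conflict-driven clause learning (CDCL). Their
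Theorem~1 states that the output $M$ of every finished run (i)~is equivalent to
$\exists Y\,F$ and (ii)~consists of pairwise contradicting
cubes.\footnote{Numbered items of~\cite{MSB25}, and the word ``printed'', refer
to the revised arXiv version.} It is derived through eight propositions, one of
which verifies four invariants rule by rule.

One point needs care. Their printed rule blocks only the decision literals of
the shrunken model. If shrinking keeps a propagated literal but drops the
decision which forced it, such a clause may exclude too much. The solver of
Toda and Soh~\cite[Section~4.1.4]{TS16}, which builds on Yu et
al.~\cite{YSTM14}, avoids this by keeping all decisions involved in a
propagation. The proof in~\cite{MSB25} does not meet this case, since it works
with two other descriptions of the blocking clause. In Proposition~1 of that
paper the clause negates the whole shrunken model, and in the proof of
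Proposition~2 it negates all decisions up to the level of that model. We call
these forms \emph{cube blocking} and \emph{decision blocking}.

\paragraph{Our contributions}
We prove (i) and (ii) for both forms of blocking by one argument. During a
finished run, the set of projected models of the working formula decreases to
the empty set. The sets removed by the individual steps are therefore disjoint
and together make up $\exists Y\,F$, and it only remains to compare each
recorded cube with the set removed in the same step. No invariant about $M$ is
needed, and cubes are never compared with each other.

The argument also applies to the printed rule. It shows that (ii) always holds
and identifies exactly the runs for which (i) holds. Some restriction is
unavoidable, as we give a run on five variables which violates~(i). Thus the
theorem of~\cite{MSB25} is obtained for every run for which it is true.

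\paragraph{Structure of the paper}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:formal} contains
the calculus, the counterexample, and the proofs. We compare our argument with
earlier ones in Section~\ref{sec:discussion} and conclude in
Section~\ref{sec:conclusion}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Formulae and Trails}

We mostly use the notation of~\cite{MSB25}. Clauses (disjunctions of literals)
and cubes (conjunctions of literals) are identified with sets of literals. The
empty disjunction is $0$, and $\models$ denotes logical entailment.

A \emph{trail} $I$ is a sequence of literals over distinct variables, also read
as a cube or as a partial assignment. The empty trail is $\varepsilon$. Each
literal on $I$ is either a \emph{decision}, written $\ell^d$, or
\emph{propagated}. For $L\subseteq I$, the decisions in $L$ form the cube
$\decs(L)$. The \emph{level} of a literal on $I$, and of its complement, is the
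number of decisions up to and including its position. We write $\delta(L)$ for
the largest level in a set $L$ of literals, with $\delta(\emptyset)=0$, and
$I_{\leq n}$ for the prefix of $I$ formed by the literals of level at most~$n$.

A clause $C$ is \emph{conflicting} if $I$ falsifies all its literals. It is
\emph{unit}, written $C|_I=\{\ell\}$, if $\ell\in C$ is unassigned and $I$
falsifies all other literals of~$C$.

\subsection{Projection and Dual Representation}

The input formula $F$ has \emph{relevant} variables $X$ and \emph{irrelevant}
variables $Y$. A literal is relevant if its variable is. The restriction of $I$
to a set $Z$ of variables is $\pi(I,Z)$. If the free variables of a formula $G$
lie in $X$, then $[G]$ is the set of total assignments to $X$ satisfying $G$.
The \emph{projected models} of $F$ are the elements of $[\exists Y\,F]$.

A \emph{dual representation} of $F$ is a pair of formulae $P_0(X,Y,S)$ and
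$N_0(X,Y,T)$ in conjunctive normal form (CNF), with disjoint sets $S$ and $T$
of auxiliary variables, such that
\begin{equation}
  \label{eq:dual}
  \exists S\,P_0 \;\equiv\; F \;\equiv\; \neg\exists T\,N_0 .
\end{equation}
For a CNF $N(X,Y,T)$ and a cube $c$ over $X$, we denote by $\tseitin(N\vee c)$
a CNF $N'(X,Y,T')$ with $\exists T'\,N'\equiv(\exists T\,N)\vee c$. Below, $T$
always stands for the auxiliary variables of the current $N$. Trails and
learned clauses range over $X\cup Y\cup S$, and a trail is \emph{total} if it
assigns all these variables.

\section{Formalizing Projected Enumeration Without Repetition}
\label{sec:formal}

\subsection{Calculus}
\label{sec:calculus}

A non-terminal state is a tuple $(P,N,M,I)$, where $M$ is the disjunction of
the cubes \emph{recorded} so far. The level function, which is part of the
state in~\cite{MSB25}, is determined by $I$. A \emph{run} starts in
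$(P_0,N_0,0,\varepsilon)$. It is \emph{finished} if it reaches a terminal
state, which consists of the output alone.

\begin{figure}[t]
  \centering
  \renewcommand{\arraystretch}{1.25}
  \begin{tabular}{@{}l p{0.85\textwidth}@{}}
    \toprule
    \rn{End1}: & $(P,N,M,I)\leadsto M\vee m$ \newline
      if $I\models P$, no decision on $I$ is relevant, and $m=\pi(I,X)$\\
    \rn{End0}: & $(P,N,M,I)\leadsto M$ \newline
      if $I_{\leq 0}$ falsifies a clause of $P$\\
    \midrule
    \rn{Unit}: & $(P,N,M,I)\leadsto(P,N,M,I\ell)$ \newline
      if $C|_I=\{\ell\}$ for some $C\in P$\\
    \midrule
    \rn{Back1}: & $(P,N,M,I)\leadsto
      (P\wedge\neg c,\ \tseitin(N\vee c),\ M\vee m,\ I')$ \newline
      if $\istar\subseteq\pi(I,X\cup Y)$, $N\wedge\istar$ is unsatisfiable,
      $c\subseteq m=\pi(\istar,X)$, \newline
      and $I'=I$ or $I'=J\ell$ for a prefix $J$ of $I$ with
      $(\neg c)|_J=\{\ell\}$\\
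    \rn{Back0}: & $(P,N,M,I)\leadsto(P\wedge D,N,M,J\ell)$ \newline
      if $P\models D$ and $J$ is a prefix of $I$ with $D|_J=\{\ell\}$\\
    \midrule
    \rn{DecX}: & $(P,N,M,I)\leadsto(P,N,M,I\ell^d)$ \newline
      if $\ell$ is an unassigned literal over $X$\\
    \rn{DecYS}: & $(P,N,M,I)\leadsto(P,N,M,I\ell^d)$ \newline
      if $\ell$ is an unassigned literal over $Y\cup S$ and $I$ assigns all
      of $X$\\
    \bottomrule
  \end{tabular}
  \caption{The rules of~\cite{MSB25} with relaxed preconditions. Rule
    \rn{Back1} shrinks the trail to $\istar$, records the cube $m$, and blocks
    the cube $c$.}
  \label{fig:rules}
\end{figure}

Figure~\ref{fig:rules} lists the rules with the preconditions that our
correctness proof uses. The original calculus~\cite[Figure~5]{MSB25} also
imposes the following \emph{search conditions}.\footnote{We read that figure
together with the text explaining it: \rn{DecYS} and \rn{Back1} apply in the
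absence of a conflict, backtracking to a level keeps that level, and in
\rn{Back0} the literal $\neg\ell$ is unassigned, upon which $D$ is unit.}
\begin{enumerate}[label=(S\arabic*),leftmargin=*]
\item If $P$ has a conflicting clause, only \rn{End0} and \rn{Back0} may be
  used. No decision is taken while $P$ has a unit clause. Rules \rn{End1} and
  \rn{Back1} require a total trail.
\item In \rn{Back0}, $\delta(D)=\delta(C)>0$ for a conflicting $C\in P$, the
  literal $\neg\ell$ is a decision on $I$, and $J=I_{\leq j}$ with
  $j=\delta(D\setminus\{\ell\})$.
\item In \rn{Back1}, unit propagation refutes $N\wedge\istar$.
\end{enumerate}
It remains to choose $c$ and $I'$ in \rn{Back1}. We consider three instances of
this rule.
\begin{description}
\item[Printed rule.] Here $c=\decs(m)$ and $I'=I_{\leq b}\,\ell$, where
  $b+1=\delta(c)=\delta(m)$, the literal $\neg\ell$ is the decision of level
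  $b+1$, and $\delta(c\setminus\{\neg\ell\})=b$.
\item[Decision blocking.] This is the printed rule, used only if $m$ contains
  all decisions of level at most $\delta(m)$. The proof
  of~\cite[Proposition~2]{MSB25} takes this property for granted.
\item[Cube blocking.] Here $c=m$, as in~\cite[Section~4 and
  Proposition~1]{MSB25}. No further condition is put on $\istar$.
\end{description}
In particular, every run of the original calculus is a run of
Figure~\ref{fig:rules}. We call an application of \rn{Back1} \emph{exact} if
\begin{equation}
  \label{eq:exact}
  P\wedge c\models m ,
\end{equation}
that is, if every model of $P$ which it blocks is covered by the cube it
records.

\subsection{Example}
\label{sec:example}

The printed rule need not be exact. Let $X=\{x_1,\dots,x_5\}$,
$Y=S=\emptyset$, and
\[
  P_0=F=
  \underbrace{(\neg x_1\vee x_2)}_{C_1}\wedge
  \underbrace{(x_3\vee x_5)}_{C_2}\wedge
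  \underbrace{(x_3\vee\neg x_5)}_{C_3}\wedge
  \underbrace{(x_4\vee x_5)}_{C_4}\wedge
  \underbrace{(x_4\vee\neg x_5)}_{C_5},
\]
so that $F\equiv(\neg x_1\vee x_2)\wedge x_3\wedge x_4$. Let $N_0$ consist of
$(t_1\vee\dots\vee t_5)$ and the clauses expressing
$t_i\leftrightarrow\neg C_i$. The run in Figure~\ref{fig:run} uses the printed
rule and respects the search conditions.

\begin{figure}[t]
  \centering
  \begin{tabular}{clllc}
    \toprule
    Step & Rule & $I$ & Clause involved & $M$\\
    \midrule
    1 & \rn{DecX} & $x_1^d$ & & $0$\\
    2 & \rn{Unit} & $x_1^d\,x_2$ & $C_1$ & $0$\\
    3--5 & \rn{DecX} & $x_1^d\,x_2\,x_3^d\,x_4^d\,x_5^d$ & & $0$\\
    6 & \rn{Back1} & $x_1^d\,x_2\,x_3^d\,\neg x_4$
      & $B=(\neg x_3\vee\neg x_4)$ & $x_2x_3x_4$\\
    7 & \rn{Unit} & $x_1^d\,x_2\,x_3^d\,\neg x_4\,x_5$ & $C_4$ & $x_2x_3x_4$\\
    8 & \rn{Back0} & $\neg x_3$ & $D=(\neg x_3)$ & $x_2x_3x_4$\\
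    9 & \rn{Unit} & $\neg x_3\,x_5$ & $C_2$ & $x_2x_3x_4$\\
    10 & \rn{End0} & & $C_3$ & $x_2x_3x_4$\\
    \bottomrule
  \end{tabular}
  \caption{A run with the printed rule which loses models.}
  \label{fig:run}
\end{figure}

\medskip\noindent
Step 6:\enspace Under $\istar=x_2x_3x_4$, unit propagation in $N_0$ falsifies
every $t_i$ and yields a conflict. No other subset of the trail is a minimal
implicant of $F$. We have $m=x_2x_3x_4$ and $c=x_3x_4$ with
$\delta(c)=\delta(m)=3$ and $\delta(c\setminus\{x_4\})=2$. So the printed rule
applies with $b=2$ and adds $B=\neg c$.

\medskip\noindent
Step 8:\enspace The clause $C_5$ is conflicting at level $2$. Resolving it with
$C_4$ and then with $B$ gives $D$.

\medskip\noindent
Step 10:\enspace The clause $C_3$ is conflicting at level $0$. The output
$x_2x_3x_4$ misses the model $\neg x_1\,\neg x_2\,x_3\,x_4\,x_5$ of $F$. Hence
part~(i) of~\cite[Theorem~1]{MSB25} fails for the printed rule.

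\subsection{Proofs}
\label{sec:proofs}

We first collect three properties of reachable states. The correctness theorem
in Section~\ref{sec:equivalence} depends on these alone. Progress and
termination are included only to confirm that cube blocking and decision
blocking do produce an output.

\subsubsection{Invariants}

\begin{proposition}
  \label{prop:inv}
  In every state $(P,N,M,I)$ of a run,
  \begin{enumerate}[label=(\alph*)]
  \item $\exists S\,P\equiv\neg\exists T\,N$,
  \item $P\wedge\decs(J)\models J$ for every prefix $J$ of $I$, in particular
    $P\models I_{\leq 0}$,
  \item every decision preceding a relevant literal on $I$ is relevant.
  \end{enumerate}
\end{proposition}

\begin{proof}
  (a) This holds initially by~\eqref{eq:dual}. Only \rn{Back1} changes the
  meaning of either side, and it conjoins the clause $\neg c$ over $X$ to both.

  (b) Trails change only at their end, so the literals preceding $\ell$ on $I$
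  are those to which $\ell$ was appended. If $\ell$ is propagated, they entailed
  $\ell$ together with $P$ at that moment, and $P$ is never weakened. Now use
  induction on the length of $J$.

  (c) Any other decision is preceded by literals for all variables in $X$.
\end{proof}

\subsubsection{Progress and Termination}

\begin{proposition}
  \label{prop:term}
  Consider cube blocking or decision blocking under the search conditions.
  Assume that unit propagation refutes $N$ under every total assignment to
  $X\cup Y$ which makes $N$ unsatisfiable.\footnote{This holds for the Tseitin
  encodings of~\cite{MSB25}, where propagation computes the variables in $T$
  from those in $X\cup Y$.} Then every unfinished run can be extended, and no
  run is infinite.
\end{proposition}

\begin{proof}
  Suppose $C\in P$ is conflicting, and let $k=\delta(C)$. If $k=0$, then
  \rn{End0} applies. Otherwise $P$ entails $D=\neg\decs(I_{\leq k})$ by
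  Proposition~\ref{prop:inv}(b), and \rn{Back0} applies with $J=I_{\leq k-1}$.
  Now suppose there is no conflict. If $I$ is not total, \rn{Unit} or a decision
  rule applies. If $I$ is total and has no relevant decision, \rn{End1} applies.
  In the remaining case take $\istar=\pi(I,X\cup Y)$. Propagation refutes
  $N\wedge\istar$ by Proposition~\ref{prop:inv}(a) and the assumption. The cube
  $m=\pi(I,X)$ has $\delta(m)\geq 1$ and contains all decisions up to that level
  by Proposition~\ref{prop:inv}(c). So \rn{Back1} applies in either form.

  By (S1), each application of \rn{Back1} blocks the projected model $\pi(I,X)$
  of the current $P$, so there are at most $2^{|X|}$ of them. For the other
  rules we use the standard order on trails~\cite{NOT06,MSB25}. Write $I$ as a
  word with a letter $\mathsf d$ for each decision and $\mathsf p$ for each
  propagated literal. Rules \rn{Unit}, \rn{DecX}, and \rn{DecYS} extend this
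  word, and by (S2) \rn{Back0} replaces a suffix starting with $\mathsf d$ by
  $\mathsf p$. The word thus increases in the lexicographic order with
  $\mathsf d<\mathsf p$, and its length is at most $|X\cup Y\cup S|$.
\end{proof}

\subsubsection{Equivalence}
\label{sec:equivalence}

\begin{theorem}[Correctness]
  \label{th:correct}
  Let $(P_0,N_0,0,\varepsilon)\leadsto^* M$ be any finished run of the rules in
  Figure~\ref{fig:rules}. Then
  \begin{enumerate}[label=(\roman*)]
  \item $M\models\exists Y\,F$, and $M\equiv\exists Y\,F$ if and only if every
    application of \rn{Back1} in the run is exact,
  \item $m\wedge m'\equiv 0$ for cubes $m$ and $m'$ recorded in different steps.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Let $R=[\exists Y\,\exists S\,P]$ in a non-terminal state and $R=\emptyset$ in
  the terminal state. Along the run, $R$ decreases from $[\exists Y\,F]$ to
  $\emptyset$. Hence the sets $\Delta$ which the individual steps remove from
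  $R$ are pairwise disjoint, and their union is $[\exists Y\,F]$. We determine
  $\Delta$ for each rule, where $P$, $N$, $I$, and $R$ refer to the state before
  the step and (a)--(c) refer to Proposition~\ref{prop:inv}.

  \medskip\noindent
  \rn{Unit}, \rn{Back0}, \rn{DecX}, \rn{DecYS}.\enspace The models of $P$ stay
  the same, so $\Delta=\emptyset$.

  \medskip\noindent
  \rn{End0}.\enspace By (b), $P$ entails $I_{\leq 0}$, which falsifies a clause
  of $P$. So $P$ is unsatisfiable and $\Delta=R=\emptyset$.

  \medskip\noindent
  \rn{End1}.\enspace Since $I\models P$, we have $[m]\subseteq R$. As no
  decision is relevant, (c) gives $m\subseteq I_{\leq 0}$, so $P\models m$ by
  (b). Hence $\Delta=R=[m]$.

  \medskip\noindent
  \rn{Back1}.\enspace Here $\Delta=R\cap[c]$. Any $\tau\in[m]$ extends to an
  assignment to $X\cup Y$ satisfying $\istar$. This extension falsifies
  $\exists T\,N$, so it satisfies $\exists S\,P$ by (a), and $\tau\in R$. As
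  $c\subseteq m$, we get $[m]\subseteq\Delta$. The reverse inclusion says
  precisely that the step is exact.

  \medskip\noindent
  Thus a step which records nothing has $\Delta=\emptyset$, and a step which
  records $m$ has $[m]\subseteq\Delta$. This proves (ii) and
  $M\models\exists Y\,F$. Equivalence holds if and only if none of these
  inclusions is strict, which proves~(i).
\end{proof}

\begin{corollary}
  \label{cor:correct}
  With cube blocking or decision blocking, the output of every finished run is
  equivalent to $\exists Y\,F$ and consists of pairwise contradicting cubes.
\end{corollary}

\begin{proof}
  For cube blocking, \eqref{eq:exact} is trivial. For decision blocking, the
  prefix $J=I_{\leq\delta(m)}$ satisfies $\decs(J)=c$ and $m\subseteq J$, so
  \eqref{eq:exact} follows from Proposition~\ref{prop:inv}(b).
\end{proof}

\subsection{Generalization}

Theorem~\ref{th:correct} and Corollary~\ref{cor:correct} do not assume the
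search conditions. In particular, they hold if \rn{End1} and \rn{Back1} are
applied to a partial trail entailing $P$, as suggested
in~\cite[Section~6.4]{MSB25}. They also remain true if we add restarts, which
cut the trail to a prefix, and the deletion of clauses implied by the rest of
$P$. Such steps leave the proof of Proposition~\ref{prop:inv} intact and have
$\Delta=\emptyset$. We make no claim about termination for these extensions.

\section{Discussion}
\label{sec:discussion}

In~\cite{MSB25}, soundness, coverage, and disjointness are established
separately. Disjointness comes from expanding the dual encoding of all earlier
blocking clauses and is then carried along as an invariant. Coverage is argued
from termination and a classification of the total models found. In our proof
all three are read off one decreasing chain of sets, and each step is examined
on its own. Theorem~\ref{th:correct} uses no property of $M$ in intermediate
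states, no syntactic form of $N$, no decision level other than zero, and
neither progress nor termination.

The ingredients are known. Parts (a) and (b) of Proposition~\ref{prop:inv}
correspond to the invariants \rn{InvDualPN} and \rn{InvImplIrred}
of~\cite{MSB25}, and (b) is a standard property of CDCL trails~\cite{NOT06}.
Following the set of remaining models is the idea behind the usual analysis of
blocking loops, of which Monniaux's~\cite[Section~3.2]{Monniaux08} is the
closest to ours. In the present notation his invariant reads
$\exists Y\,F\equiv M\vee\exists Y\,\exists S\,P$. It says nothing about
disjointness, and it is false after Step~6 in Figure~\ref{fig:run}. Passing to
the differences between consecutive sets makes this invariant unnecessary, gives
disjointness at no extra cost, and allows the blocked cube to differ from the
recorded one.

\section{Conclusion}
\label{sec:conclusion}

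The calculus of M\"ohle, Sebastiani, and Biere is correct with either form of
blocking used in their proof, because each step records exactly the projected
models it removes. With the printed rule a step may remove more than it records.
The output is then still sound and free of repetitions, but incomplete. An
implementation can prevent this by blocking the whole recorded cube, or by
keeping in that cube all decisions up to its level.

\end{document}
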